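\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\def\ex{{\rm E}\,}
\def\R{\mathbb R}
\def\F{{\cal F}}
\def\eps{\epsilon}
\def\qed{\hfill$\Box$}

\begin{document}

\title{Multivariate Uniform Deconvolution\\ with Unknown Convex Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deconvolution in dimension $d\ge2$ with errors that are uniform on the unit cube. The density to be estimated lives on an unknown convex body, which lies in a fixed box and contains a ball of fixed radius. On this body it is bounded away from zero and H\"older smooth of known order $s>0$. We derive three minimax rates, with matching upper and lower bounds. For the support, with the volume of the symmetric difference as loss, the rate is $n^{-1/\gamma}$, where $\gamma=2+(d-1)\{1/2+1/(1+\min(s,1))\}$. This is faster than the rate of the eroded convex hull. The minimax mean integrated squared error is of order $n^{-2s/(2s+3d)}+n^{-1/(d+1)}$, so it stops improving at $s=3/2$. At a boundary point where all coordinates of the normal are bounded away from zero, the minimax mean squared error is of order $n^{-s/(s+d)}$.
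\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of $X=Y+Z$. Here $Y$ has an unknown density $f$ on $\R^d$, and $Z$ is independent of $Y$ and uniform on the cube $Q=[0,1]^d$. The observations then have density
\begin{equation}\label{conv}
g(x)=\int_{x-Q}f(y)\,dy .
\end{equation}
Recovering $f$ is the {\em uniform deconvolution problem}.

For $d=1$ much is known. Groeneboom and Jongbloed (2003) smooth the nonparametric maximum likelihood estimator. Van Es (2011) inverts (\ref{conv}) in two ways and combines the resulting kernel estimators. Minimax rates for densities that are smooth on the whole line can be found in Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021).

For $d=2$, Bene\v{s}ov\'a, Van Es and Tegelaar (2016) combine four {\em inversion formulas}. At a point $x$ near which $f$ is twice continuously differentiable they obtain a mean squared error of order $n^{-2/5}$. With bandwidth $h$, their asymptotic variance is proportional to
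\begin{equation}\label{bet}
\frac1{nh^6}\Big(\frac1{F^{--}(x)}+\frac1{F^{-+}(x)}+\frac1{F^{+-}(x)}+\frac1{F^{++}(x)}\Big)^{-1},
\end{equation}
where the $F^{\pm\pm}(x)$ are the probabilities under $f$ of the four quadrants with vertex $x$. They remark that this variance becomes small towards the edge of the support, and that more smoothness allows faster rates. They also show that for $f$ concentrated on $Q$ the model is equivalent to {\em quadrant censoring}, in which we learn which quadrant at a uniform inspection point contains $Y$. The factor in (\ref{bet}) also appears in a conjecture of Groeneboom (2013) for that model.

A density that jumps to zero at the edge of an unknown set $G$ brings in {\em support estimation}. From direct uniform observations on a convex body $G$, the convex hull estimates $G$ at the minimax rate $n^{-2/(d+1)}$, the loss being the volume of the symmetric difference; see Mammen and Tsybakov (1995) and Brunel (2016). With additive errors, Goldenshluger and Tsybakov (2004) treat the endpoint of a univariate distribution. Brunel, Klusowski and Yang (2021) treat convex bodies, mainly under Gaussian errors. For errors uniform on a ball, Section 4.2 of their preprint subtracts the radius from the support function of the sample. It states a Hausdorff upper bound $n^{-2/(3d+1)}$, up to a slowly growing factor, without a lower bound. Goldenshluger and Zeevi (2006) locate a blurred convex boundary by sliding a probe function towards it. Their noise is white, so it does not die out at the edge as in (\ref{bet}). We know of no minimax rates for an unknown convex support in model (\ref{conv}) with $d\ge2$.

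\bigskip

Our aim is to find out exactly how much the small variance at the edge is worth, and how far extra smoothness helps when there is an edge. Throughout we take $d\ge2$ and $s>0$. The class $\F=\F(s,M)$ consists of the probability densities that satisfy the following condition.

\medskip
\noindent{\bf Condition $F$}

{\em We have $f=\phi I_G$, where $G\subset[-M,M]^d$ is a compact convex set containing a ball of radius $1/M$, and $\phi:\R^d\to\R$ satisfies $\phi\ge1/M$ on $G$. The partial derivatives of $\phi$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $M$.}

\medskip
\noindent Flat faces and corners are allowed. We assume that $M\ge M_0(d,s)$, a constant that is needed only for the lower bounds. The estimators may depend on $s$ and $M$.

For $s\ge1$ we shall see that the minimax rate for $G$ is $n^{-1/(d+1)}$. So $n$ contaminated observations are worth $\sqrt n$ direct ones, in every dimension $d\ge2$. For $s<1$ the rate depends on the smoothness of the density inside the support. For $d=s=2$ the minimax mean squared error at an oblique boundary point is of order $n^{-1/2}$, which improves on the interior rate $n^{-2/5}$. The minimax mean integrated squared error is then of order $n^{-1/3}$, and no further smoothness improves it. A combination of the four inversions with one bandwidth and nonrandom weights cannot do better than $n^{-1/7}$.

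Section \ref{inversion} relates the variance of the inversions to convex geometry. The support is estimated in Section \ref{support} and the density in Section \ref{density}. Section \ref{examples} gives three examples, and the proofs are collected in Section \ref{proofs}. We write $|A|$ for volume and $e_i$ for the coordinate vectors. Positive constants $c$ and $C$ may change from line to line. They depend only on $d,s,M$ and fixed auxiliary choices. All bounds are meant for sufficiently large $n$.

\section{Inversion formulas and small orthants}\label{inversion}

For $\sigma\in\{-1,1\}^d$ let $O^\sigma(x)=\{y:\sigma_i(y_i-x_i)\ge0\mbox{ for all }i\}$ and $F^\sigma(x)=P(Y\in O^\sigma(x))$. Let $I^\sigma$ consist of the $k\in\mathbb Z^d$ with $k_i\ge1$ if $\sigma_i=1$ and $k_i\le0$ if $\sigma_i=-1$. Tiling the orthant by unit cubes gives
\begin{equation}\label{inv}
F^\sigma(x)=\sum_{k\in I^\sigma}g(x+k).
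\end{equation}
Write $D=\partial^d/\partial x_1\cdots\partial x_d$. For a smooth function $\psi$ with compact support put
$$
\psi^\sigma(x)=\sigma_1\cdots\sigma_d\sum_{k\in I^\sigma}D\psi(x-k).
$$
If $d=2$ and $\psi$ is a scaled kernel, the sample means of the $\psi^\sigma$ are the four estimators of Bene\v{s}ov\'a et al.\ (2016). The first lemma is their computation, for a general test function.

\begin{lem}\label{moments}
If the support of $\psi$ has diameter less than one, then
$$
\ex\psi^\sigma(X)=\int\psi f,\qquad \ex\psi^\sigma(X)^2=\int(D\psi)^2F^\sigma,\qquad \|\psi^\sigma\|_\infty\le\|D\psi\|_\infty .
$$
\end{lem}

So we need one orthant direction that has little mass at all points of the support of $\psi$.

\begin{lem}\label{orthant}
Let $A,B\subset\R^d$ be compact and let $a_1,\ldots,a_d>0$. Suppose that for each $i$ there is a vector $\nu^i$ with $|\nu^i_i|\ge1/a_i$ and $\nu^i\cdot(y-z)\le1$ for all $y\in A$, $z\in B$. Then there is a $\sigma$ such that
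$$
|A\cap O^\sigma(z)|\le(4d^2)^d\,a_1\cdots a_d\quad\mbox{for all }z\in B.
$$
\end{lem}

For an interior point $x$ of a convex body $K$ define the {\em half chords}
$$
L_i=\max\{t:x+te_i\in K,\ x-te_i\in K\}.
$$
One of the points $x\pm L_ie_i$ lies on the boundary of $K$. A supporting hyperplane there gives a vector $\nu^i$ with
\begin{equation}\label{chord}
\nu^i\cdot(y-x)\le1\mbox{ for }y\in K,\qquad|\nu^i_i|=1/L_i,\qquad|\nu^i_j|\le1/L_j .
\end{equation}
Also, every orthant at $x$ contains a simplex in $K$ of volume $L_1\cdots L_d/d!$. Take $K=G$. Lemma \ref{orthant} then shows that on $\F$ the factor $(\sum_\sigma1/F^\sigma(x))^{-1}$ of (\ref{bet}) has the exact order $L_1\cdots L_d$.

The best $\sigma$ is unknown, and we use a test that does not require it. Put $m=\lfloor n/2\rfloor$ and fix $\theta>0$. We say that the inequality $\int\psi f\le a$ is {\em accepted} if
$$
\prod_{j=1}^m\Big(1-\frac\theta m\big(\psi^\sigma(X_j)-a\big)\Big)\ge1\quad\mbox{for some }\sigma .
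$$
Such products are a known tool for testing a bounded mean; see Waudby-Smith and Ramdas (2024).

\begin{lem}\label{test}
Let $\psi$ be as in Lemma \ref{moments}, with $\theta(\|D\psi\|_\infty+|a|)\le m/2$, and put $\mu=\int\psi f-a$. The inequality $\int\psi f\le a$ is accepted with probability at most $2^de^{-\theta\mu}$. It fails to be accepted with probability at most
$$
\exp\Big(\theta\mu+\frac{4\theta^2}m\Big(a^2+\min_\sigma\int(D\psi)^2F^\sigma\Big)\Big).
$$
\end{lem}

\section{Estimation of the support}\label{support}

We start from the {\em eroded convex hull} of the remaining observations,
$$
\tilde G=\{y:y+Q\subset{\rm conv}(X_{m+1},\ldots,X_n)\}.
$$
This is the analogue for the cube of the estimator of Brunel et al.\ (2021). If $\tilde G$ has no interior, we estimate $G$ by the empty set and $\phi$ by zero. Otherwise we move the origin to the centre of a largest ball in $\tilde G$, and call its radius $\tilde r$. The model is invariant under such translations. All choices below are made measurably.

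\begin{lem}\label{pilot}
Let $t=n^{-\beta}$ with fixed $0<\beta<1/(2d)$, and let $f\in\F$. Then $\tilde G\subset G$ almost surely. With probability at least $1-C/n$ we also have $\tilde r\ge1/(2M)$ and $G\subset(1+t)\tilde G$.
\end{lem}

Put $\alpha=\min(s,1)$ and
$$
\gamma=2+(d-1)\Big(\frac12+\frac1{1+\alpha}\Big),\quad
\eps=n^{-1/\gamma},\quad\ell=\eps^{1/2},\quad r=\eps^{1/(1+\alpha)},\quad\theta=r/\eps .
$$
Then $\eps\ll r\le\ell$ and
\begin{equation}\label{scales}
n\eps^2(r\ell)^{d-1}=1,\qquad\theta r^\alpha=1 .
\end{equation}
Since $\gamma\ge d+1$, Lemma \ref{pilot} applies with $t=\ell$. So only the points of the shell $S=(1+\ell)\tilde G\setminus\tilde G$ remain to be classified. For this we need a kernel.

\medskip
\noindent{\bf Condition $W$}

{\em The function $w$ is an infinitely differentiable symmetric probability density with support in $[-1,1]$ and $w(0)>0$.}

\medskip
Let $\xi_0,\ldots,\xi_d$ be independent with density $w$. These variables serve only to describe test functions. Fix $x\in S$, let $L_i$ be its half chords in $K=(1+2\ell)\tilde G$, and define the bandwidths
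\begin{equation}\label{band}
h_i=h_i(x)=\ell^{2/3}L_i^{1/3}.
\end{equation}
Write $\|\nu\|_x=\sum_i|\nu_i|h_i$. The candidate normals at $x$ form a set ${\cal N}_x$, which is a maximal $\eps$-separated subset, in this norm, of
\begin{equation}\label{cand}
\{\nu:\nu\cdot x=1\mbox{ and }|\nu_i|L_i\le6\ell\mbox{ for all }i\}.
\end{equation}
For $\nu\in{\cal N}_x$ and $\kappa\in\{-1,1\}^d$ define random vectors $V$, $U$ and $U^*$ by
$$
V_i=\kappa_ih_i(2+\xi_i),\qquad U=V+(1-\nu\cdot V+r\xi_0)x,\qquad U^*=U-2rx .
$$
Let $\psi$ and $\psi^*$ be the densities of $U$ and $U^*$. Since $\nu\cdot U=1+r\xi_0$, the function $\psi$ is a thin window that straddles the hyperplane $\{\nu\cdot y=1\}$ through $x$. The window $\psi^*$ lies just behind it. If this hyperplane misses $G$, we expect one of the inequalities
\begin{equation}\label{two}
\int\Big(\psi-\frac12\psi^*\Big)f\le0,\qquad\int\psi^*f\le\frac1{2M}
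\end{equation}
to hold. We therefore {\em remove} $x$ if there is a $\nu\in{\cal N}_x$ such that, for every $\kappa$, at least one of the inequalities (\ref{two}) is accepted. The final estimator $\hat G$ consists of $\tilde G$ and the points of $S$ that are not removed.

\begin{thm}\label{main}
Let $d\ge2$, $s>0$ and $M\ge M_0(d,s)$, and assume Condition $W$. Then
$$
cn^{-1/\gamma}\le\inf_{G_n}\sup_{f\in\F}\ex|G_n\triangle G|\le\sup_{f\in\F}\ex|\hat G\triangle G|\le Cn^{-1/\gamma},
$$
where the infimum is over all set estimators. If $s\ge1$ then $\gamma=d+1$, and the lower bound already holds for uniform densities.
\end{thm}

\begin{rem}{\rm
Over a length $\ell$ a curved boundary is flat up to $\eps$. Over a depth $r$ the variation of $\phi$ can imitate a displacement of the boundary by $r^{1+\alpha}=\eps$. Near a face that is parallel to a coordinate axis even the smallest orthant is long, and there (\ref{band}) stretches the window. The exponent $1/3$ keeps the variance under control in every orientation. Lemma \ref{curv} shows that the stretching does not increase the order of the total bias.}
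\end{rem}

\section{Estimation of the density function}\label{density}

We estimate $\phi(x)$ by Richardson extrapolation from the inside of $G$. Write $\xi=(\xi_1,\ldots,\xi_d)$ and let $p_{x,t}$ be the density of $x+t(\tilde r\xi/d-x)$. With $k=\lceil s\rceil$ put
$$
\psi_{x,h}=\sum_{j=1}^k(-1)^{j-1}\binom kj\,p_{x,jh}.
$$
Choose $\sigma$ to minimize the maximum of $|(1+h)\tilde G\cap O^\sigma(z)|$ over $z$ in the support of $\psi_{x,h}$. Let $\hat\phi_h(x)$ be $m^{-1}\sum_{j\le m}\psi^\sigma_{x,h}(X_j)$, truncated to $[0,M]$.

\begin{thm}\label{mise}
Under the conditions of Theorem \ref{main},
$$
\inf_{f_n}\sup_{f\in\F}\ex\int(f_n-f)^2\asymp n^{-2s/(2s+3d)}+n^{-1/(d+1)}.
$$
The rate is attained by $\hat\phi_hI_{\hat G}$ with $h=n^{-1/(2s+3d)}$.
\end{thm}

For a given $x\in Q$, let $\F_x$ consist of the $f\in\F$ for which $x\in\partial G$ and $G$ has an outer unit normal $\nu$ at $x$ with $\min_i|\nu_i|\ge1/M$. We call such a boundary point {\em oblique}. The value $f(x)=\phi(x)$ is the limit from the inside.

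\begin{thm}\label{point}
Under the conditions of Theorem \ref{main},
$$
\inf_{f_n}\sup_{f\in\F_x}\ex(f_n(x)-f(x))^2\asymp n^{-s/(s+d)}.
$$
The rate is attained by $\hat\phi_h(x)$ with $h=n^{-1/(2s+2d)}$.
\end{thm}

\begin{rem}{\rm
The two terms in Theorem \ref{mise} coincide at $s=3/2$, whatever the dimension. Beyond this value neither higher order kernels nor any other method improves the integrated rate.}
\end{rem}

\begin{rem}{\rm
The densities used for the lower bounds of Theorems \ref{main} and \ref{mise} are concentrated on $Q$. Both theorems therefore also hold for quadrant censoring with uniform inspection points, when $\F$ is restricted to $G\subset Q$.}
\end{rem}

\section{Examples}\label{examples}

Let $G_0$ be the ball with centre $o=(1/2,\ldots,1/2)$ and radius $1/4$, in the original coordinates, and let $f_0=I_{G_0}/|G_0|$. Let $p_0$ be its boundary point with outer normal proportional to $-(1,\ldots,1)$. Fix a small ball $\cal U$ around $p_0$ on which all coordinates of $x-o$ are at most $-c$.

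\begin{exam}{\rm
Let $d=2$. Combine the four kernel estimators of Bene\v{s}ov\'a et al.\ (2016) with one bandwidth $h\to0$ and nonrandom weights that sum to one and may depend on $x$. Under $f_0$ the expectation is the convolution of $f_0$ with the kernel. This function has Lipschitz constant at most $C/h$ while $f_0$ jumps, so the integrated squared bias is at least $ch$. Near $o$ all four quadrant probabilities exceed $c$, so there the variance is at least $c/(nh^6)$. The mean integrated squared error is thus at least $cn^{-1/7}$, against $n^{-1/3}$ in Theorem \ref{mise} for $s\ge3/2$.}
\end{exam}

\begin{exam}{\rm
Consider the eroded convex hull under $f_0$. Let $y\in G_0\cap\cal U$ lie within $\delta$ of $\partial G_0$, and put $\nu=(y-o)/|y-o|$. If $y\in\tilde G$, then $\nu\cdot X_j\ge\nu\cdot y$ for some $j$. This forces $|Z_j|\le C\delta$ and puts $Y_j$ in a cap of height $\delta$. Hence $P(y\in\tilde G)\le Cn\delta^{d+(d+1)/2}$. Taking for $\delta$ a small multiple of $n^{-2/(3d+1)}$ gives
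$$
\ex|G_0\setminus\tilde G|\ge cn^{-2/(3d+1)}.
$$
Since $\gamma<(3d+1)/2$ for every $s>0$, the hull loses a power of $n$. For $d=2$ and $s\ge1$ this bound is $n^{-2/7}$, against the minimax rate $n^{-1/3}$.}
\end{exam}

\begin{exam}\label{back}{\rm
The rate $n^{-1/(d+1)}$ requires that the variance die out at the edge. Suppose that $Y$ has density $(I_Q+I_G/|G|)/2$, where $G\subset Q$ is convex and contains a ball of radius $1/8$. The background is known and the density is constant on $G$. Nevertheless every estimator satisfies
$$
\sup_G\ex|G_n\triangle G|\ge cn^{-2/(2d+3)}.
$$
This is proved in Section \ref{lower}. We do not claim that this bound is attained.}
\end{exam}

\section{Proofs}\label{proofs}

\subsection{Proofs of Lemmas \ref{moments}, \ref{orthant} and \ref{test}}

Integration in each coordinate gives
$$
\int D\psi(z)I\{y\in O^\sigma(z)\}\,dz=\sigma_1\cdots\sigma_d\,\psi(y).
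$$
With (\ref{inv}) and Fubini's theorem we get $\ex\psi^\sigma(X)=\sigma_1\cdots\sigma_d\int D\psi\,F^\sigma=\int\psi f$. The integer translates of $D\psi$ have disjoint supports. This and (\ref{inv}) give the other two statements of Lemma \ref{moments}.

For Lemma \ref{orthant} put $\nu=d^{-1}\sum_jt_j\nu^j$, with $t_1,\ldots,t_d$ independent and uniform on $[0,1]$. Given the $t_j$ with $j\ne i$, the coordinate $\nu_i$ is uniform on an interval of length at least $1/(da_i)$. Hence $P(|\nu_i|<1/(4d^2a_i))\le1/(2d)$, and some realization has $|\nu_i|\ge1/(4d^2a_i)$ for all $i$. Let $\sigma$ be its sign vector. For $z\in B$ and $y\in A\cap O^\sigma(z)$ we have $\sum_i|\nu_i||y_i-z_i|=\nu\cdot(y-z)\le1$. So $y$ lies in a box with sides $4d^2a_i$.

In Lemma \ref{test} the factors of each product lie in $[1/2,3/2]$. The product has expectation $(1-\theta\mu/m)^m\le e^{-\theta\mu}$, so Markov's inequality and a union over $\sigma$ give the first bound. For the second, apply Markov's inequality to the reciprocal of the product with the minimizing $\sigma$. Then use Lemma \ref{moments} and the inequality $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$. \qed

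\subsection{Proof of Lemma \ref{pilot}}

Write $\nu[A]=\max_{y\in A}\nu\cdot y$, and let $A_n$ be the convex hull of $X_{m+1},\ldots,X_n$. A point $y$ belongs to $\tilde G$ if and only if $\nu\cdot y+\nu[Q]\le\nu[A_n]$ for all unit vectors $\nu$. Since $\nu[A_n]\le\nu[G]+\nu[Q]$, we have $\tilde G\subset G$.

Put $\delta=t/(4M)$. Contract $G$ by a factor $c\delta$ towards a point where $\nu\cdot y$ is maximal, and do the same with $Q$. This shows that
$$
P(\nu\cdot X\ge\nu[G]+\nu[Q]-\delta/2)\ge c\delta^{2d}.
$$
The three support functions have Lipschitz constant at most $C$. A union bound over a $c\delta$-net of the sphere therefore gives $\nu[A_n]\ge\nu[G]+\nu[Q]-\delta$ for all unit $\nu$, except on an event of probability at most $C\delta^{1-d}\exp(-cn\delta^{2d})\le C/n$.

Outside this event, $\tilde G$ contains the centre of every ball of radius $\delta$ in $G$. In particular $\tilde r\ge1/M-\delta\ge1/(2M)$. If $y\in G$, then by convexity $G$ contains the ball with centre $y/(1+t)$ and radius $\tilde rt/(1+t)\ge\delta$. So $y/(1+t)\in\tilde G$. \qed

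\subsection{Proof of the upper bound in Theorem \ref{main}}\label{upper}

The loss is bounded, so the exceptional event of Lemma \ref{pilot} contributes $O(1/n)$. We condition on $\tilde G$ and assume that the conclusions of the lemma hold with $t=\ell$. Then $\hat G\triangle G\subset S$.

Let $\rho(y)=\min\{\lambda\ge0:y\in\lambda G\}$. This function is convex, positively homogeneous and Lipschitz with constant $2M$. It is at most $1+2\ell$ on $K$. Fix $x\in S$ and put $u=u(x)=\rho(x)-1$, so that $|u|\le\ell$. Since $x+\ell\tilde G\subset K$, we have
\begin{equation}\label{sizes}
c\ell\le L_i\le C,\qquad c\ell\le h_i\le C\min(L_i,\ell^{2/3}).
\end{equation}
Write a subgradient of $\rho$ at $x$ as $(1+u)\bar\nu$. By homogeneity,
\begin{equation}\label{sub}
\bar\nu\cdot x=1,\qquad(1+u)\,\bar\nu\cdot y\le\rho(y)\quad\mbox{for all }y .
\end{equation}
Taking $y=x\pm L_ie_i$ gives $(1+u)|\bar\nu_i|L_i\le3\ell$. So $\bar\nu$ belongs to the set (\ref{cand}). For every candidate $\nu$ we have $|\nu|\le C$, $\|\nu\|_x\le C\ell$ and
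\begin{equation}\label{height}
\bar\nu\cdot U=1+r\xi_0+(\bar\nu-\nu)\cdot V .
\end{equation}

\medskip
\noindent{\em The test functions.} Let $v$ be the density of $V$. Splitting $\R^d$ into $\nu^\perp$ and the line through $x$, we find
$$
\psi(y)=\frac1r\,w\Big(\frac{\nu\cdot y-1}r\Big)\int v(y+tx)\,dt,\qquad\psi^*(y)=\psi(y+2rx).
$$
Since $\nu\cdot x=1$ and $|\nu\cdot V|\le C\ell$, the integrand vanishes outside an interval of length $C\ell$. Leibniz's rule gives
\begin{equation}\label{sup}
\|D\psi\|_\infty=\|D\psi^*\|_\infty\le C\,\frac\ell r\prod_i\frac{\Lambda_i}{h_i},\qquad\Lambda_i=\frac{|\nu_i|}r+\frac1{h_i}.
\end{equation}
Let $B$ be the union of the supports of $\psi$ and $\psi^*$. Its points satisfy $|z_i-x_i|\le Ch_i$ and $|\nu\cdot z-1|\le3r$. Some $|\nu_j|$ exceeds $c$, because $\nu\cdot x=1$. As $h_j\ge c\ell$, we get
\begin{equation}\label{vol}
|B|\le C\,\frac r\ell\prod_ih_i .
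\end{equation}
Furthermore $\Lambda_i/h_i\le C/(r\ell)$, so (\ref{scales}) gives $\theta\|D\psi\|_\infty/m\le C\eps/r\to0$. Also $\theta^2\le1/\eps=o(n)$, and the diameter of $B$ tends to zero. Hence Lemma \ref{test} applies to both inequalities (\ref{two}).

Put $y_0=V+(1-\nu\cdot V)x$. This point is independent of $\xi_0$, and both $\phi(U)$ and $\phi(U^*)$ differ from $\phi(y_0)$ by at most $Cr^\alpha=C/\theta$. By Condition $W$,
\begin{equation}\label{half}
P(\xi_0\le t)=1-P(\xi_0\le-t)\ge\tfrac12+c\min(t,1),\qquad t\ge0 .
\end{equation}

\medskip
\noindent{\em Points outside $G$.} Let $u\ge12\eps$. Choose $\nu\in{\cal N}_x$ with $\|\nu-\bar\nu\|_x\le\eps$, and fix any $\kappa$. The last term of (\ref{height}) is then at most $3\eps$ in absolute value.

We first bound the second moments. Let $y\in G$ and $z\in B$. By (\ref{sub}) and (\ref{height}) we have $\bar\nu\cdot(y-z)\le6r$. The vectors (\ref{chord}) satisfy $\nu^i\cdot(y-z)\le C$, since $G\subset K$ and $|z_j-x_j|\le CL_j$. For each $i$ we use either $\bar\nu/(6r)$ or $\nu^i/C$ in Lemma \ref{orthant}. This gives a $\sigma$ with
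$$
F^\sigma\le C\prod_ia_i\ \mbox{ on }B,\qquad a_i=\min(L_i,r/|\bar\nu_i|).
$$
Now $\Lambda_i\le|\bar\nu_i|/r+2/h_i$, and $L_i/h_i^3=\ell^{-2}$ by (\ref{band}). So
$$
\frac{a_i\Lambda_i^2}{h_i}\le C\Big(\frac{|\bar\nu_i|}{rh_i}+\frac{L_i}{h_i^3}\Big)\le\frac C{r\ell}.
$$
Together with (\ref{sup}), (\ref{vol}) and (\ref{scales}) this gives
\begin{equation}\label{var}
\int\{(D\psi)^2+(D\psi^*)^2\}F^\sigma\le C\,\frac\ell r\,(r\ell)^{-d}=\frac{Cn}{\theta^2}.
\end{equation}

Next we bound the means. If $U\in G$, then $\bar\nu\cdot U\le1/(1+u)\le1-u/2$, and (\ref{height}) gives $\xi_0\le-u/(4r)$. Condition on $V$. Since $|y_0-x|\le\tilde r$, the set $\{t:y_0+tx\in G\}$ is an interval that contains $-1$. If it does not contain $-r$, then $U\notin G$. If it does, then $U^*\in G$ whatever the value of $\xi_0$. In both cases
$$
\ex(f(U)\mid V)\le P\big(\xi_0\le-u/(4r)\big)\,\ex(f(U^*)\mid V)+C/\theta .
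$$
By (\ref{half}) it follows that
$$
\int\Big(\psi-\frac12\psi^*\Big)f\le-c\min(u/r,1)\int\psi^*f+C/\theta .
$$
Use the first inequality in (\ref{two}) if $\int\psi^*f\ge1/(4M)$, and the second otherwise. The chosen one has $\theta\mu\le C-c\min(u,r)/\eps$. Lemma \ref{test}, (\ref{var}) and a union over $\kappa$ show that
\begin{equation}\label{out}
P(x\in\hat G)\le Ce^{-cu/\eps}+Ce^{-c\theta}.
\end{equation}
After enlarging $C$ this also holds for $0<u<12\eps$.

\medskip
\noindent{\em Points inside $G$.} Put
$$
\Delta_i(y,t)=\rho(y+te_i)+\rho(y-te_i)-2\rho(y),\qquad\Omega(x)=\max_i\Delta_i(x,6dh_i).
$$
The function $R(z)=\rho(x+z)-(1+u)\bar\nu\cdot(x+z)$ is convex and nonnegative, and $R(te_i)+R(-te_i)=\Delta_i(x,t)$. So if $|z_i|\le6h_i$ for all $i$, then $R(z)\le d^{-1}\sum_iR(dz_ie_i)\le\Omega(x)$. We can write $U=\lambda(x+V/\lambda)$ with $1/2\le\lambda\le2$. Hence
\begin{equation}\label{flat}
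\rho(U)\le(1+u)\,\bar\nu\cdot U+2\Omega(x),
\end{equation}
and the same holds for $U^*$.

Suppose that $u<0$ and $|u|>4\Omega(x)$. Take any $\nu\in{\cal N}_x$, and put $\delta=|u|/2+\|\nu-\bar\nu\|_x$. Choose $\kappa$ with $\kappa_i(\nu_i-\bar\nu_i)\ge0$ for all $i$, so that $(\bar\nu-\nu)\cdot V\le-\|\nu-\bar\nu\|_x$. If $r\xi_0\le\delta$, then (\ref{height}) and (\ref{flat}) give
$$
\rho(U)\le(1-|u|)(1+|u|/2)+|u|/2\le1 .
$$
The same computation with $\xi_0-2$ in place of $\xi_0$ shows that $U^*$ always lies in $G$. Therefore
$$
\int\psi^*f\ge\frac1M,\qquad\int\psi f\ge P(r\xi_0\le\delta)\int\psi^*f-C/\theta .
$$
So for this $\kappa$ both inequalities (\ref{two}) have $\theta\mu\ge c\min(\delta,r)/\eps-C$. By the first bound of Lemma \ref{test}, which needs no second moment, the probability that $\nu$ removes $x$ is at most $Ce^{-c\delta/\eps}+Ce^{-c\theta}$.

By a volume comparison, at most $(2k+1)^d$ candidates satisfy $\|\nu-\bar\nu\|_x\le k\eps$. In particular there are at most $(C\ell/\eps)^d$ candidates. Since $\theta$ is a positive power of $n$, summation over $\nu$ gives
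\begin{equation}\label{in}
P(x\notin\hat G)\le Ce^{-c|u|/\eps}+C/n .
\end{equation}

Finally, $|\{\rho\le\lambda\}|=\lambda^d|G|$, so the image under $u$ of Lebesgue measure on $S$ has a bounded density. Integration of (\ref{out}) and (\ref{in}) over $S$ gives
$$
\ex|\hat G\triangle G|\le C\eps+|\{x\in S:|u(x)|\le4\Omega(x)\}| .
$$
By Lemma \ref{curv} below, the last term is at most $C\ell^2=C\eps$. \qed

\subsection{Proofs of the lower bounds in Theorem \ref{main} and Example \ref{back}}\label{lower}

Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $f_\omega$, $\omega\in\{0,1\}^N$, be densities such that $H^2(g_\omega,g_{\omega'})\le C/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then for every estimator of $\omega$, the maximal expected number of wrong coordinates is at least $cN$.

In our families, different coordinates change the target on disjoint regions. Given an estimator of the target, we select the nearer alternative on each region. A wrong choice costs at least a quarter of the loss between the two alternatives. So if that loss is at least $\delta$, the minimax risk is at least $cN\delta$.

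We use the notation of Section \ref{examples}, and write $y=(y',y_d)$ with $y'\in\R^{d-1}$. Let $\tau(x)=1/4-|x-o|$ be the depth of $x$ in $G_0$. In the next lemma $\eps$ and $\ell$ are free parameters.

\begin{lem}\label{hell}
Fix $A\ge1$. Let $0<\eps\le\ell$ with $\ell$ small, and let $p\in\partial G_0$ be close to $p_0$. Let $f_1$ and $f_2$ be probability densities with
$$
A^{-1}I\{\tau\ge\eps\}\le f_i\le A\,I\{\tau\ge-\eps\}.
$$
Suppose that $f_1=f_2$ outside the ball $B(p,A\ell)$, and that $\int|f_1-f_2|\,dy_d\le A\eps$ for every $y'$. Then $H^2(g_1,g_2)\le C\eps^2\ell^{2d-2}$, with $C$ depending only on $A$ and $d$.
\end{lem}

\noindent{\bf Proof}
Let $A'\ge A$ be a large constant. First let $|x-p|\le A'\ell$, so that $x\in\cal U$. For $v\in Q$ we have
\begin{equation}\label{depth}
\tau(x)-|v|\le\tau(x-v)\le\tau(x)-c|v| .
\end{equation}
So only points within $C(\tau(x)+\eps)_+$ of $x$ contribute to $g_i(x)$. Hence $g_i=0$ where $\tau<-\eps$, and $g_i\le C\eps^d$ where $\tau\le2\eps$. Where $\tau>2\eps$ we have $g_i\ge c\tau^d$ and $|g_1-g_2|\le C\eps\tau^{d-1}$. For $\eps\le t\le A'\ell$ this gives
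\begin{equation}\label{near}
\int\limits_{|x-p|\le A'\ell,\ \tau\le t}(\sqrt{g_1}-\sqrt{g_2})^2\le C\ell^{d-1}\Big(\eps^{d+1}+\eps^2\int_0^t\tau^{d-2}d\tau\Big)\le C\eps^2(t\ell)^{d-1}.
\end{equation}
The choice $t=A'\ell$ covers the whole ball.

Now let $|x-p|>A'\ell$, and suppose that $x-Q$ meets $B(p,A\ell)$. Write $x=p+z+v$ with $|z|\le A\ell$ and $v\in Q$. For a small constant $c_0$, the point $p+z+c_0v$ lies in $x-Q$ and has depth at least $c|v|-A\ell$. If $A'$ is large, the ball of radius $c|x-p|$ around this point lies in $\{\tau\ge\eps\}$. A fixed fraction of that ball lies in $x-Q$, so
\begin{equation}\label{far}
g_i(x)\ge c|x-p|^d .
\end{equation}

We have $|g_1-g_2|\le C\eps\ell^{d-1}$ everywhere. Since $f_1-f_2$ has integral zero, $g_1(x)=g_2(x)$ unless $x$ lies within $A\ell$ of the boundary of $p+Q$. The points of this kind with $|x-p|\le2t$ have volume at most $C\ell t^{d-1}$. Summing over $t=2^kA'\ell$, $k\ge0$, we bound the remaining part of $H^2$ by
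$$
C\eps^2\ell^{2d-2}\sum_t\frac{\ell t^{d-1}}{t^d}\le C\eps^2\ell^{2d-2}.
$$
\qed

\medskip
We perturb the sphere by small bumps, as is usual for direct observations; see Mammen and Tsybakov (1995). Let $y_d=b(y')$ describe the lower half of $\partial G_0$. Near $p_0$ the partial derivatives of $b$ are at most $-c$, and its Hessian is uniformly positive definite. Take a smooth $\eta\not\equiv0$ supported in the unit ball of $\R^{d-1}$, with $\int\eta=0$, $|\eta|\le1$ and sufficiently small second derivatives. Choose $N\asymp\ell^{1-d}$ points $p_j\in\partial G_0$ close to $p_0$, separated by a large multiple of $\ell$, and put $\eta_j(y')=\eta((y'-p_j')/\ell)$.

With $\eps=\ell^2$, let $G_\omega$ be obtained from $G_0$ by replacing $b$ by $b+\eps\sum_j\omega_j\eta_j$. These sets are convex and have volume $|G_0|$. Neighbouring sets differ by a volume of order $\eps\ell^{d-1}$. So the minimax risk is at least $c\eps$ as soon as the corresponding neighbouring densities have $H^2\le C/n$.

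\medskip
\noindent{\em The case $s\ge1$.} Take $f_\omega=I_{G_\omega}/|G_0|$ and $\eps=n^{-1/(d+1)}$. Lemma \ref{hell} gives $H^2\le C\eps^{d+1}=C/n$.

\medskip
\noindent{\em The case $s<1$.} Let $\eps,\ell,r$ be as in Section \ref{support}. We hide each bump by changing $\phi$ at depth $r$. Let $G_j$ be the body with only the $j$th bump, and put
$$
J_j(x)=\int_{y\le x}(I_{G_j}-I_{G_0})(y)\,dy,
$$
with coordinatewise inequality. Then $DJ_j=I_{G_j}-I_{G_0}$ in the sense of distributions. Let $\chi$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put $\Phi_j=\chi(\tau/r)J_j$ on $\cal U$ and $\Phi_j=0$ elsewhere. By (\ref{depth}), which holds throughout $\cal U$, the function $\Phi_j$ is supported in $B(p_j,C\ell)$ and satisfies $|\Phi_j|\le C\eps r^{d-1}$.

We need the derivatives of $J_j$ in the layer $r/4\le\tau\le2r$ near $p_j$. Put $b_\lambda=b+\lambda\eps\eta_j$. Differentiate $\int_{v\ge0}(x_d-b_\lambda(x'-v))_+\,dv$ with respect to $\lambda$, and pass to polar coordinates. This gives
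$$
J_j(x)=-\eps r^{d-1}\int_0^1\!\int\!\int_0^T\eta_j(x'-rt\vartheta)\,t^{d-2}\,dt\,d\vartheta\,d\lambda .
$$
Here $\vartheta$ runs over the unit vectors of $\R^{d-1}$ with nonnegative coordinates, and $T\le C$ solves $r^{-1}b_\lambda(x'-rT\vartheta)=x_d/r$. The left side of this equation has derivative at least $c$ in $T$. Since $r\le\ell$, all derivatives of positive order of $r^{-1}b_\lambda(r\,\cdot)$ and of $\eta_j(r\,\cdot)$ are bounded uniformly in $n$. By the implicit function theorem, $T$ and the triple integral have bounded derivatives of every order as functions of $x/r$. So has $\chi(\tau/r)$. Hence the derivatives of $\Phi_j$ of order $k$ are $O(\eps r^{d-1-k})$ in the layer.

It follows that $D\Phi_j=I_{G_j}-I_{G_0}+q_j$, where $q_j$ is smooth and supported in $\{r/2\le\tau\le r\}$, with
$$
|q_j|\le C\eps/r=Cr^s,\qquad|\nabla q_j|\le Cr^{s-1}.
$$
The $\Phi_j$ have disjoint supports, so $\sum_j\omega_jq_j$ has a bounded H\"older norm of order $s$. Since $\int D\Phi_j=0$, the functions
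$$
f_\omega=f_0+\frac1{|G_0|}\sum_j\omega_jD\Phi_j=\frac1{|G_0|}\Big(1+\sum_j\omega_jq_j\Big)I_{G_\omega}
$$
belong to $\F$. Neighbouring ones satisfy the conditions of Lemma \ref{hell}.

To improve on the bound of that lemma we use the identity
\begin{equation}\label{corners}
\int_{x-Q}D\Phi_j=\sum_{k\in\{0,1\}^d}(-1)^{k_1+\cdots+k_d}\,\Phi_j(x-k).
\end{equation}
The support of the term $k=0$ contributes at most $C\eps^2(r\ell)^{d-1}$ to $H^2$, by (\ref{near}) with $t=r$. On the supports of the other terms $g_\omega\ge c$, by (\ref{far}). They contribute at most $C\int\Phi_j^2\le C\eps^2r^{2d-2}\ell^d$. So $H^2\le C\eps^2(r\ell)^{d-1}=C/n$, by (\ref{scales}). This completes the proof of Theorem \ref{main}.

\medskip
\noindent{\em Example \ref{back}.} Take $f_\omega=(I_Q+I_{G_\omega}/|G_0|)/2$. As in the proof of Lemma \ref{hell}, neighbouring $g_\omega$ differ by at most $C\eps\ell^{d-1}$, and only on a set of volume $C\ell$. On this set $x-Q$ contains a point at distance at least $1/8$ from the complement of $Q$, so $g_\omega\ge c$. Hence $H^2\le C\ell^{2d+3}$, and we may take $\ell=n^{-1/(2d+3)}$. \qed

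\subsection{Proofs of Theorems \ref{mise} and \ref{point}}

{\em Upper bounds.} For both bandwidths Lemma \ref{pilot} applies with $t=h$. The losses are bounded, so we may again condition on $\tilde G$ and assume its conclusions. Let $x\in G$. By convexity the points $x+jh(\tilde r\xi/d-x)$, $j\le k$, lie in $G$. So, up to sign, $\int\psi_{x,h}f-\phi(x)$ is the mean of a $k$th difference of $\phi$ with step $O(h)$. It is therefore $O(h^s)$. The support of $\psi_{x,h}$ lies within $Ch$ of $x$, and $\int(D\psi_{x,h})^2\le Ch^{-3d}$. Lemma \ref{moments} and the choice of $\sigma$ give
\begin{equation}\label{mse}
\ex(\hat\phi_h(x)-\phi(x))^2\le Ch^{2s}+\frac C{nh^{3d}}\,\min_\sigma\max_{|z-x|\le Ch}|(1+h)\tilde G\cap O^\sigma(z)| .
\end{equation}

The last volume is always bounded. For $h=n^{-1/(2s+3d)}$, Theorem \ref{main} therefore gives
$$
\ex\int(\hat\phi_hI_{\hat G}-f)^2\le\int_G\ex(\hat\phi_h-\phi)^2+M^2\,\ex|\hat G\triangle G|\le Ch^{2s}+Cn^{-1/\gamma}.
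$$
If $s\ge1$ then $\gamma=d+1$. If $s<1$ then $\gamma<(3d+1)/2<(2s+3d)/(2s)$, so the first term dominates.

For $f\in\F_x$ take for $\sigma$ the sign vector of the normal $\nu$. The set $(1+h)\tilde G$ lies in the half space $\nu\cdot(y-x)\le Ch$. So its points in $O^\sigma(z)$ satisfy $\sum_i|y_i-z_i|\le Ch$, and the volume in (\ref{mse}) is at most $Ch^d$. The mean squared error is at most $Ch^{2s}+C/(nh^{2d})$. For $h=n^{-1/(2s+2d)}$ this is the stated rate.

\medskip
\noindent{\em Lower bound in Theorem \ref{mise}.} The uniform densities on the sets $G_\omega$ belong to $\F$ for every $s$. Their squared $L_2$ distances are $|G_\omega\triangle G_{\omega'}|/|G_0|^2$. This gives the lower bound $cn^{-1/(d+1)}$.

The other term comes from the usual interior perturbations. Let $\zeta\ge0$ be smooth and supported in the unit ball of $\R^d$, with $\zeta(0)=1$. Put $h=n^{-1/(2s+3d)}$. Take $N\asymp h^{-d}$ functions $\Phi_j(y)=h^{s+d}\zeta((y-z_j)/h)$ with disjoint supports in $B(o,1/8)$. Then $f_\omega=f_0+\sum_j\omega_jD\Phi_j$ belongs to $\F$. Where (\ref{corners}) is nonzero, the cube $x-Q$ has a vertex in $B(o,1/8)$, so $g_\omega(x)\ge c$. Neighbouring densities thus have $H^2\le Ch^{2s+3d}=C/n$. Their squared $L_2$ distance is of order $h^{2s+d}$. Assouad's lemma gives the lower bound $ch^{2s}$.

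\medskip
\noindent{\em Lower bound in Theorem \ref{point}.} Translate $G_0$ so that $p_0=x$. Put $h=n^{-1/(2s+2d)}$, and let $x_h$ be the point at depth $2h$ on the inner normal at $x$. Define
$$
f_1(y)=f_0(y)+h^s\Big\{\zeta\Big(\frac{y-x}h\Big)-\lambda\,\zeta\Big(\frac{y-x_h}h\Big)\Big\}I_{G_0}(y),
$$
with $\lambda\in[0,1]$ chosen so that $\int f_1=1$. Both $f_0$ and $f_1$ belong to $\F_x$, and $f_1(x)-f_0(x)=h^s$. Lemma \ref{hell}, with $\ell=h$ and $\eps=h^{s+1}$, gives $H^2\le Ch^{2s+2d}=C/n$. Assouad's lemma with $N=1$ gives the lower bound $ch^{2s}$. \qed

\subsection{An inequality for convex bodies}

It remains to bound the volume of the points for which the boundary is not flat enough over the window. We keep the notation and assumptions of Section \ref{upper}.

\begin{lem}\label{curv}
We have $|\{x\in S:|u(x)|\le4\Omega(x)\}|\le C\ell^2$.
\end{lem}

\noindent{\bf Proof}
Fix $i$ and an integer power $t$ of two, and put
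$$
S_t=\{x\in S:t/2<6dh_i(x)\le t,\ |u(x)|\le4\Delta_i(x,t)\}.
$$
Since $\Delta_i(x,t)$ is nondecreasing in $t$, these sets, over all $i$ and $t$, cover the set in the lemma. By (\ref{sizes}) they are empty unless $t\ge c\ell$. So it suffices to prove $|S_t|\le C\ell^3/t$ and to sum a geometric series.

Let $x\in S_t$. By (\ref{band}), $L_i\asymp t^3/\ell^2$. We claim that on the segment $x+[-8t,8t]e_i$ the function $\rho$ is Lipschitz with constant $a=C\ell^3/t^3$. On $x+[-L_i,L_i]e_i$ we have $\rho\le1+2\ell$. Since $\rho(x)\ge1-\ell$, convexity also gives $\rho\ge1-4\ell$ there. So on the middle half of this segment the slopes are at most $12\ell/L_i$ in absolute value. This proves the claim if $L_i\ge16t$. If $L_i<16t$, then $t\le C\ell$, and the global Lipschitz constant $2M$ suffices.

Let $\Gamma$ be the set of $z\in\partial G$ for which $\rho$ is Lipschitz with constant $a$ on $z+[-4t,4t]e_i$. Write $x\in S_t$ as $\lambda z$ with $z\in\partial G$ and $\lambda=1+u(x)\in[1/2,2]$. By homogeneity $z\in\Gamma$ and
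$$
|\lambda-1|\le4\lambda\Delta_i(z,t/\lambda)\le8\Delta_i(z,2t).
$$
In these coordinates Lebesgue measure has the form $\lambda^{d-1}d\lambda\,\pi(dz)$, for a measure $\pi$ on $\partial G$. Moreover $\Delta_i(z,2t)\le\Delta_i(\lambda z,4t)$ for $1\le\lambda\le2$. With $\Gamma^*=\{\lambda z:z\in\Gamma,\ 1\le\lambda\le2\}$ we obtain
$$
|S_t|\le C\int_\Gamma\Delta_i(z,2t)\,\pi(dz)\le C\int_{\Gamma^*}\Delta_i(y,4t)\,dy .
$$

Consider a line parallel to $e_i$. Let $q$ be the right derivative of $\rho$ along this line, truncated to $[-a,a]$. It is a nondecreasing function. By homogeneity, the truncation has no effect within distance $4t$ of a point $y\in\Gamma^*$ on the line. For such a point
$$
\Delta_i(y,4t)=\int_0^{4t}\{q(y_i+v)-q(y_i-v)\}\,dv .
$$
The integrand is nonnegative, and its integral over $y_i\in\R$ is at most $4av$. So each line contributes at most $32at^2$. Since $\Gamma^*\subset2G$ is bounded, integration over the lines gives $|S_t|\le Cat^2\le C\ell^3/t$. \qed

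\section*{References}

\begin{description}
\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\em Ann. Statist.} 49, 615--649.
\item Bene\v{s}ov\'a, M., Van Es, B. and Tegelaar, P. (2016). Bivariate uniform deconvolution. {\em Statistics} 50, 812--840. Preprint arXiv:1101.0935.
\item Brunel, V.-E. (2016). Adaptive estimation of convex and polytopal density support. {\em Probab. Theory Related Fields} 164, 1--16.
\item Brunel, V.-E., Klusowski, J.M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. {\em Bernoulli} 27, 772--793. Preprint arXiv:1804.09879.
\item Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. {\em Electron. J. Stat.} 15, 3394--3427.
\item Goldenshluger, A. and Tsybakov, A.B. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\em Statist. Probab. Lett.} 68, 39--49.
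\item Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. {\em Ann. Statist.} 34, 1375--1394.
\item Groeneboom, P. (2013). The bivariate current status model. {\em Electron. J. Stat.} 7, 1783--1805.
\item Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. {\em Statist. Neerlandica} 57, 136--157.
\item Mammen, E. and Tsybakov, A.B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. {\em Ann. Statist.} 23, 502--524.
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.
\item Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} 65, 275--296.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. {\em J. R. Stat. Soc. Ser. B} 86, 1--27.
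\end{description}

\end{document}
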